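# Tight Bounds for Mixing on the Edit Graph from the Best, Typical and Worst Strings

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

The *edit graph* $G=G_{d,d-1}$ has as its vertex set $V$ the binary strings of length $d$ or $d-1$. Two strings that differ by one substitution are joined by an edge. In addition, for each string of length $d$ and each position in it, an edge leads to the result of deleting that position. Parallel edges are kept, and loops make $G$ regular of degree $3d-1$.

Andoni, Deza, Gupta, Indyk and Raskhodnikova [ADG+03] considered this graph in the hope that its expansion would obstruct embeddings of edit distance into $\ell_1$. (They do not mention parallel edges, but keeping them gives their degree and their numbers.) They computed an eigenvalue gap of about 2.7 for $d=4,8,12,16$, little more than the gap 2 of the hypercube. The embedding problem has since been settled by other means, up to a constant in the exponent [KN06, OR07, Ope26].

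The comparison with the hypercube raises a different question. The random walk on the hypercube forgets every starting string at the same time, namely $\frac14\ln d$ if each edge has rate 1 [DGM90]. The edit graph has no such symmetry. *Which strings do random edits erase fastest, and how fast?* There are two reasons to ask:

- The distance from equilibrium is the advantage of the best test for telling a descendant of a known string from an unrelated string.
- Mixing times are usually studied from the worst starting state. Finding the best one requires a lower bound that holds for all states at once.

Let $L$ be the Laplacian of $G$, let $P_t=e^{-tL}$ be the continuous-time walk, and let $\pi$ be uniform on $V$. Put
$$\delta_x(c)=\|P_{c\ln d}(x,\cdot)-\pi\|_{TV},$$
which is non-increasing in $c$. A sequence of strings $x$, one for each $d$, has *cutoff at $c_0$* if $\delta_x(c)\to1$ for each fixed $c<c_0$ and $\delta_x(c)\to0$ for each fixed $c>c_0$.

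In this paper we show that **the possible cutoff constants form exactly the interval $[9/128,\,3/16]$**. More precisely:

- If $c<9/128$ then $\min_x\delta_x(c)\to1$. If $c>3/16$ then $\max_x\delta_x(c)\to0$.
- Every $c_0\in[9/128,3/16]$ is the cutoff constant of some sequence of strings.
- A uniformly random string has cutoff at $3/32$, with convergence in probability.

The best, typical and worst mixing times are thus in the ratio $3:4:8$, and random strings are not the easiest to forget. The optimum is attained by concatenating random *hairpins* of length about $d^{1/4}$, where a hairpin is a word followed by its reversed complement. We also find the spectrum of $G$, whose gap tends to $8/3$. We do not prove that every sequence of starting strings has a sharp transition.

The main work concerns the constant $9/128$. The lower bound is a kind of uncertainty principle, similar in spirit to the bounds on radar ambiguity functions in [PH65]. Cut a descendant of $x$ into blocks of length slightly above $d^{1/4}$. Unless the descendant has too much variance at a finer scale, the signal in its block sums lies close to a subspace of relatively small dimension. In the other directions it then has too little variance. Either deviation can be detected. For the upper bound we reduce mixing to finitely many Fourier levels, in which hairpins cause cancellation.

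To our knowledge, none of the three constants was known. The closest result of the same type is due to Lubetzky and Sly [LS21], who found the fastest initial state for the one-dimensional Ising model at high temperature. Similarity detection for random strings is studied in [HL96], the deletion channel with random input in [JP26], and tests based on block sums in [HPPZ18]. Janson and Szpankowski [JS20] expand subsequence counts into levels and observe that constant, random and alternating patterns behave differently. Sections 2 and 3 use the method of commutation relations (see [Ful09]). The decomposition behind Section 2, with the same multiplicities, appears in the work of Even-Zohar, Lakrec and Tessler on subword statistics [ELT20].

## 2 The spectrum of the edit graph

We write letters as $\pm1$ and put $y_J=\prod_{j\in J}y_j$. *Level $k$* is the span of the functions $y_J$ with $|J|=k$. Let $K$ be the operator that multiplies level $k$ by $k$. On strings of length $n$, the operator $n-K$ is the sum over all positions of the kernel that resamples that position.

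Let $D$ be the kernel that deletes a random letter. Let $U$ insert a random letter into a random gap. Products of kernels are read from left to right. The kernels $D$ and $U$ preserve levels, so they commute with $K$, and they are adjoint with respect to the uniform measures. We have
$$L=2K+d(1-D)\ \text{ on length } d,\qquad L=2K+2d(1-U)\ \text{ on length } d-1.$$

On strings of length $n$,
$$(n+1)^2\,UD=n^2\,DU+(2n+1)-K.\tag{1}$$
Indeed, $n+1$ of the choices on the left delete the new letter. The others delete an old letter and insert into one of the $n+1$ old gaps. These are the choices in $n^2DU$, except that the two gaps beside the deleted letter are counted separately. The surplus is $n-K$.

**Theorem 2.1.** *For $d\ge2$, the eigenvalues of $L$ are*
$$\lambda^\pm_{k,m}=2k+\tfrac12\Big(3d\pm\sqrt{d^2+8(d-k-m)(d+m)}\Big),\qquad k,m\ge0,\quad k+m\le d,$$
*with multiplicity $\binom{k+m-1}{m}$, except that $\lambda^+_{k,m}$ is omitted when $k+m=d$. (For $k=0$ only $m=0$ occurs, with multiplicity one.) The gap is*
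$$\lambda^-_{1,0}=2+\tfrac12\big(3d-\sqrt{9d^2-8d}\big)=\tfrac83+O(1/d).$$

**Proof:** Fix the level $k$ and consider $n^2DU$ on length $n$. For $n=k$ it is zero on a one-dimensional space. The operators $UD$ and $DU$ have the same nonzero spectrum. By (1), passing from $n$ to $n+1$ therefore adds $2n+1-k$ to each eigenvalue and creates $\binom{n+1}k-\binom nk$ new zeros. A zero created at length $k+m$ becomes $s=(d-k-m)(d+m)$ at length $d$.

Let $f$ be a corresponding eigenfunction. If $s>0$, then $f$ and $Uf$ span an $L$-invariant plane, whose eigenvalues satisfy $(\lambda-2k-d)(\lambda-2k-2d)=2s$. If $s=0$, then $Uf=0$ and $\lambda=2k+d$. These subspaces exhaust level $k$. ∎

For $d=4,8,12,16$ the gap is approximately $2.71,\ 2.69,\ 2.68,\ 2.68$, which explains the experiment in [ADG+03].

## 3 A normal form for the walk

Define a channel $C_{\ell,n,\alpha}$ as follows. On input $x$, choose independent uniform subsets $\{i_1<\dots<i_n\}\subseteq[|x|]$ and $\{j_1<\dots<j_n\}\subseteq[\ell]$, which together we call the *matching*. Set $v_{j_a}=x_{i_a}$, and $v_j=0$ at the other positions. Output $y\in\{\pm1\}^\ell$ with independent letters of means $\alpha v_j$.

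**Lemma 3.1.** *Fix $0<c\le1$ and let $t=c\ln d$. There is a random triple $(\ell,n,\alpha)$, whose law depends on $x$ only through $|x|$, such that*
$$\|P_t(x,\cdot)-\mathbb E\,C_{\ell,n,\alpha}(x,\cdot)\|_{TV}=o(1)$$
*uniformly in $x\in V$. Here $\ell\in\{d-1,d\}$ and $\Pr[\ell=d]\to2/3$. With probability $1-o(1)$,*
$$\theta:=n/d=\Theta(1/\ln d)\quad\text{and}\quad\alpha=d^{-8c/3+o(1)}.\tag{2}$$

**Proof:** Substitutions commute with the other moves, so we apply them last. Let $H_{\ell,n,m}$ be the channel that deletes down to length $n$, resamples all but $m$ uniformly chosen letters, and inserts up to length $\ell$. Then $H_{|x|,|x|,|x|}$ is the identity and $H_{d-1,n,m}U=H_{d,n,m}$.

Iterating (1) gives, on strings of length $n=d-r$,
$$U^rD=\frac{n^2}{d^2}\,DU^r+\Big(1-\frac{n^2}{d^2}\Big)\Big(1-\frac K{d+n}\Big)U^{r-1}.$$
The kernel $1-K/(d+n)$ resamples one uniformly chosen letter with probability $n/(d+n)$. Hence $H_{d,n,m}D$ is a mixture of channels $H_{d-1,n',m'}$ with $n-n',\,m-m'\in\{0,1\}$. In this mixture $n$ decreases with probability $n^2/d^2$, and $m$ decreases with probability
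$$\frac{n^2}{d^2}\cdot\frac mn+\Big(1-\frac{n^2}{d^2}\Big)\frac m{d+n}=\frac md.$$
So the walk without substitutions is a mixture of the channels $H_{\ell,n,m}$.

The length is a two-state chain with rates $d$ and $2d$. Thus $\Pr[\ell=d]\to2/3$, and with probability $1-o(1)$ the number of deletions is $Z\sim2dt/3$. Given $Z$, the variable $m$ counts the empty cells among $|x|$ specified cells when $Z$ balls are thrown into $d$ cells. Its mean is $d^{1-2c/3+o(1)}$, and its variance is at most its mean.

The number of deletions needed to bring $n$ down to a value $a=\Theta(d/\ln d)$ is a sum of independent geometric variables. It has mean $(1+o(1))d^2/a$ and variance $O(d^4/a^3)$. Hence $n\sim3d/(2t)$ with probability $1-o(1)$.

Substitutions multiply the mean of each letter by $\rho=e^{-2t}$. Put $\alpha=\rho m/n$, so that (2) holds. The channel $C_{\ell,n,\alpha}$ is obtained by replacing $m$ with a $\mathrm{Bin}(n,m/n)$ variable, which differs from $m$ by at most $\sqrt n$ in expectation.

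Given the matching, the products $x_{i_a}y_{j_a}$ are exchangeable, so only the number of positive ones matters. Changing $m$ by one changes the law of that number by $\rho/2$ times the total variation distance between $W$ and $W+1$. Here $W$ is a sum of $n-1$ independent Bernoulli variables with parameters in $[\frac12,\frac34]$. It is unimodal with atoms $O(n^{-1/2})$. The total error is therefore $O(\rho)=o(1)$. ∎

From now on we assume (2). To show $\delta_x(c)\to0$, it suffices to show that $C_{\ell,n,\alpha}(x,\cdot)$ is close to uniform for all such triples. To show $\delta_x(c)\to1$, it suffices to give one test that works for all of them. By monotonicity, the restriction $0<c\le1$ loses nothing. We put $\Lambda=\ln^4d$ and write $\lesssim$ for inequality up to a factor polylogarithmic in $d$.

It is convenient to remove the constraint on the size of the matching. The *free channel* reads an infinite sequence $x_1,x_2,\ldots\in\{0,\pm1\}$ with a pointer that starts at $\psi(0)$. At step $j$, with probability $1-\theta$, the pointer stays and $v_j=0$. Otherwise it *advances* by a geometric variable on $\{1,2,\dots\}$ with mean $1/\theta$, and $v_j=x_{\psi(j)}$. The output is generated from $v$ as before.

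Extend $x\in V$ arbitrarily and take $\psi(0)=0$. The advancing steps and the visited positions are independent Bernoulli($\theta$) sets. So $C_{\ell,n,\alpha}$ is the free channel, run for $\ell$ steps, conditioned on these sets having exactly $n$ elements in $[\ell]$ and $[|x|]$ respectively. This event has probability at least $(d+1)^{-2}$. In particular, parts 1 and 2 of the next lemma also hold for $C_{\ell,n,\alpha}$. Its routine proof is in the appendix.

**Lemma 3.2.** *The free channel has the following properties.*

1. *With probability $1-d^{-\omega(1)}$, in every interval of $r$ steps within $[d]$, the pointer moves by $r\pm\Lambda\sqrt r$ and advances $\theta r\pm\Lambda\sqrt r$ times.*
2. *Suppose that all $x_i=\pm1$. Let $S(i)=x_1+\dots+x_i$ and $M(j)=v_1+\dots+v_j-\theta S(\psi(j))$. With probability $1-d^{-\omega(1)}$, the increment $\Delta M$ over every interval of $r$ steps within $[d]$ satisfies $|\Delta M|\le\Lambda\sqrt r$. For $q$ prescribed consecutive intervals of length $b$ in $[d]$, with the same probability,*
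$$\frac1b\sum(\Delta M)^2\le\theta(1-\theta)q+\Lambda^3\sqrt q.$$
3. *Let $T_r$ be the law of $\psi(r)-\psi(0)$ given that step $r$ advances. For all integers $g$, we have $T_r(g)\lesssim r^{-1/2}$ and $|T_r(g+1)-T_r(g)|\lesssim r^{-1}$.*

## 4 A lower bound for all strings

**Theorem 4.1.** *If $c<9/128$, then $\min_{x\in V}\delta_x(c)\to1$.*

**Proof:** By (2) we can fix $0<\gamma<1/20$ such that $\alpha^2\ge d^{-3/8+4\gamma}$. Choose powers of two
$$h=\Theta(d^{1/4+3\gamma}),\qquad b=\Theta(d^{1/4+4\gamma}),\qquad w=\Theta(d^{1/2+4\gamma}).$$
We use only the first $d-1$ output letters. Define a family $\mathcal A$ of orthogonal projections of $\mathbb R^{d-1}$, depending on $x$ but not on $(\ell,n,\alpha)$, as follows.

- For each $2^p\le2h$, include the projection onto the span of the indicators of the dyadic intervals of length $2^p$ in $[d-1]$.
- For each offset $o\in\{h,2h,\dots,b\}$, lay out $\lfloor d/(2w)\rfloor$ consecutive *windows* of length $w$, starting after position $w+o$. Cut them into *blocks* of length $b$, and let $q=\Theta(d/b)$ be the number of blocks. Let $B_o$ project onto the span of the block indicators. A *template* is a vector equal to $x_{j+s}$ at the positions $j$ of one window and zero elsewhere, where $s$ is a multiple of $h$ with $|s|\le2\Lambda\sqrt d$. Include the projection $A_o$ onto the vectors in the range of $B_o$ that are orthogonal to all templates.

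A window has $\Theta(d^{1/4})$ blocks and $O(\Lambda d^{1/4-3\gamma})$ templates. Thus
$$\operatorname{tr}(B_o-A_o)\le qd^{-2\gamma}.\tag{3}$$
The family has $O(d^\gamma)$ members, each of rank $\Omega(d^{3/4-4\gamma})$. Write $A^\circ$ for $A$ with its diagonal set to zero.

**Claim 1.** *With probability $1-o(1)$ over the matching, uniformly in $x$, some $A\in\mathcal A$ satisfies $|v^{\mathsf T}A^\circ v|\ge\frac12\theta^2\operatorname{rank}A$.*

Assume the events of Lemma 3.2, including the last bound of part 2 for the blocks of each offset. Write $v(Q)=\sum_{j\in Q}v_j$.

Suppose first that the dyadic intervals $Q$ of some length $2^p\le2h$ satisfy $\sum_Qv(Q)^2>2d$. The corresponding projection has $v^{\mathsf T}Av>2d/2^p$. Its rank and its diagonal contribution are both at most $d/2^p$, so the claim holds.

We may therefore assume that $\sum_Qv(Q)^2\le2d$ for each of these lengths. Let $m(j)$ be the maximum of $|v(Q)|$ over all intervals $Q\subseteq(j-2h,j+2h]$ of length at most $2h$. Each such interval is a disjoint union of $O(\ln d)$ dyadic intervals. Each dyadic interval lies in $(j-2h,j+2h]$ for $O(1)$ multiples $j$ of $h$. By Cauchy–Schwarz,
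$$\sum_j m(j)^2\lesssim d,\tag{4}$$
where $j$ ranges over the multiples of $h$ in $[w,3d/4]$.

For a window $(j_0,j_0+w]$, let $s$ be the multiple of $h$ nearest to $\psi(j_0)-j_0$. Then $|s|\le2\Lambda\sqrt d$, and for $j_0\le j\le j_0+w$,
$$|\psi(j)-j-s|\le h/2+\Lambda\sqrt w\le h.$$
For a given offset, let $u$ be the sum of the templates so chosen, one for each window. The sum of $v-\theta u$ over a block $(j,j']$ equals
$$M(j')-M(j)+e(j')-e(j),\qquad\text{where } e(j)=\theta\big(S(\psi(j))-S(j+s)\big)$$
and $s$ is the shift of the window containing the block.

By Lemma 3.2(1), there is $j''$ with $|j''-j|\le2h$ and $|\psi(j'')-j-s|\le\Lambda$. Hence
$$|e(j)|\le m(j)+|M(j)-M(j'')|+\Lambda\le m(j)+3\Lambda\sqrt h.$$
The block endpoints for different offsets are different multiples of $h$. By (4), the sum of $(e(j')-e(j))^2$ over all blocks of all offsets is $\lesssim d$. So for some offset $o$ the sum is $\lesssim dh/b=O(d^{1-\gamma})$.

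For this offset, since $A_ou=0$,
$$\|A_ov\|\le\|B_o(v-\theta u)\|\le\sqrt{\theta(1-\theta)q+\Lambda^3\sqrt q}+d^{-\gamma/3}\sqrt q .$$
Thus $v^{\mathsf T}A_ov\le(\theta-\theta^2+o(\theta^2))q$. On the other hand, $v_j^2=1$ at each advancing step. By (3) and Lemma 3.2(1), the diagonal contribution is
$$\sum_j(A_o)_{jj}v_j^2\ \ge\ \sum_j(B_o)_{jj}v_j^2-qd^{-2\gamma}\ \ge\ (\theta-o(\theta^2))q.$$
Subtracting gives $v^{\mathsf T}A_o^\circ v\le-\theta^2q/2$, which proves the claim.

The test accepts $y$ if $|y^{\mathsf T}A^\circ y|\ge d^\gamma\sqrt{\operatorname{rank}A}$ for some $A\in\mathcal A$. Under $\pi$, each statistic has mean zero and variance at most $2\operatorname{rank}A$. By Chebyshev's inequality, the test accepts with probability $O(d^{-\gamma})$.

Under the channel, condition on $v$ and take $A$ from Claim 1. The statistic has mean $\mu=\alpha^2v^{\mathsf T}A^\circ v$, and $|\mu|\gtrsim d^{2\gamma}\sqrt{\operatorname{rank}A}$. Since $\|A^\circ v\|^2\le2|v^{\mathsf T}A^\circ v|+4\operatorname{rank}A$, its variance is at most
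$$4\alpha^2\|A^\circ v\|^2+2\operatorname{rank}A\le8|\mu|+18\operatorname{rank}A=o(\mu^2).$$
So the test accepts with probability $1-o(1)$. ∎

## 5 "Easy" strings of the edit graph

We now show that $9/128$ cannot be improved. In this section $b=2\lceil d^{1/4}\rceil$. Cut the positive integers into blocks of length $b$, and let $i^*$ be the mirror image of $i$ in its block. On the first $\lceil d/b\rceil$ blocks, choose signs with $x_{i^*}=-x_i$, uniformly and independently for different mirror pairs. A *random hairpin string* consists of the first $d$ of these signs. For the free channel, set $x_i=0$ on all later blocks.

**Theorem 5.1.** *If $c>9/128$ and $x$ is a random hairpin string, then $\delta_x(c)\to0$ in probability. Consequently, some sequence of strings has cutoff at $9/128$.*

**Proof:** Let $\mathbb E_i$ denote expectation in the free channel with $x$ fixed and $\psi(0)=i$. Put
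$$N_k(i)=\sum_{J\subseteq[d],\ |J|=k}(\mathbb E_iv_J)^2.$$
We first show that, for any input, finitely many levels control the whole output.

**Claim 2.** *Fix $\epsilon>0$ and let $k_0=\lceil2/\epsilon\rceil$. Suppose that $0\le\beta\le1$ and $\beta^{2k}N_k(i)\le d^{-\epsilon k}$ for all $i\ge0$ and $1\le k\le k_0$. Run the free channel for $\ell\le d$ steps with $\beta$ in place of $\alpha$. For large $d$, the density $f$ of its output with respect to the uniform measure satisfies $\|f\|_2^2\le2$.*

Run two independent copies of the channel. Let $\sigma$ denote the pair of pointers and $z_j=v_jv'_j$. Then $\|f\|_2^2=\mathbb E\prod_{j\le\ell}(1+\beta^2z_j)$. For $m\le d$ define
$$e_k(\sigma,m)=\mathbb E_\sigma\sum_{J\subseteq[m],\ |J|=k}z_J,\qquad u(\sigma,m)=\sum_{k=0}^{k_0}\beta^{2k}e_k(\sigma,m).$$
Cauchy–Schwarz gives $\beta^{2k}|e_k|\le d^{-\epsilon k}$. Thus $u=1+o(1)$ uniformly, and $u(\sigma,0)=1$. If $\sigma_1$ is the state after one step, the Markov property gives
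$$\begin{aligned}\mathbb E_\sigma\big[(1+\beta^2z_1)\,u(\sigma_1,m-1)\big]&=u(\sigma,m)+\beta^{2k_0+2}\,\mathbb E_\sigma\big[z_1e_{k_0}(\sigma_1,m-1)\big]\\&\le(1+2d^{-2})\,u(\sigma,m).\end{aligned}$$
The factors $1+\beta^2z_j$ are non-negative. Induction on $m$ therefore yields $\|f\|_2^2\le(1+2d^{-2})^d(1+o(1))\le2$, as claimed.

**Claim 3.** *For each fixed $k\ge1$, a random hairpin string satisfies $\mathbb E_xN_k(i)\lesssim d^{3k/8}$, uniformly in $i$ and in $\theta$ satisfying (2).*

Fix $J=\{j_1<\dots<j_k\}$ and put $r_a=j_a-j_{a-1}$, with $j_0=0$ and $r_{k+1}=\infty$. With $i_0=i$,
$$\mathbb E_iv_J=\theta^k\sum_{i_1,\dots,i_k\ge1}\ \prod_{a=1}^kT_{r_a}(i_a-i_{a-1})\,x_{i_a}.$$

Consider each odd $a$ with $\min(r_a,r_{a+1})\ge b^2$. Replace the product of the $T$-factors involving $i_a$ by half the difference of its values at $i_a$ and $i_a^*$. This leaves the sum unchanged, because $x_{i_a^*}=-x_{i_a}$. Different odd indices involve different factors. By Lemma 3.2(3), each new coefficient has absolute value
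$$\lesssim\ \eta\prod_ar_a^{-1/2},\qquad\text{where }\ \eta^2=\prod_{a\le k,\ a\text{ odd}}\min\Big(1,\frac{b^2}{\min(r_a,r_{a+1})}\Big).$$

Mirroring changes an affected gap by at most $b\le\sqrt{r_a}$. By Lemma 3.2(1), at the cost of an error $d^{-\omega(1)}$, we may restrict each gap $i_a-i_{a-1}$ to the set $\{g\ge1:|g-r_a|\le2\Lambda\sqrt{r_a}\}$.

Let $I$ and $I'$ be independent random tuples whose gaps are independent and uniform in these sets. Let $Y(I)$ be the set of mirror pairs that $I$ meets in exactly one point. Since $\mathbb E_x[x_Ix_{I'}]=0$ unless $Y(I)=Y(I')$,
$$\mathbb E_x(\mathbb E_iv_J)^2\lesssim\eta^2\Pr[Y(I)=Y(I')]+d^{-\omega(1)}.\tag{5}$$

Call an index $a$ *long* if $r_a>2b$. Its *cluster* consists of $i_a$ and the following points, up to but excluding the next long index. A long gap exceeds $b$, so no mirror pair in $I$ crosses it. Hence a cluster either is a union of mirror pairs, in which case we call it *closed*, or meets a pair in $Y(I)$.

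Given the earlier gaps and the gaps inside the cluster, $i_a$ is uniform on at least $\sqrt{r_a}$ consecutive values. Being closed confines $i_a$ to $O(1)$ residues modulo $b$, which has probability $O(b^{-1}+r_a^{-1/2})$. Meeting a prescribed set of at most $k$ pairs has probability $O(r_a^{-1/2})$.

Let $Z$ be the set of long indices whose clusters are closed. Summing over the possible values of $Y=Y(I)$ and $Z$, we get
$$\begin{aligned}\Pr[Y(I)=Y(I')]&\le2^k\sum_Z\Pr[Z]\,\max_Y\Pr[Y,Z]\\&\lesssim\sum_Z\ \prod_{a\in Z}\big(b^{-1}+r_a^{-1/2}\big)^2\prod_{a\text{ long},\ a\notin Z}r_a^{-1/2}\ \lesssim\prod_{a\text{ long}}r_a^{-1/2}.\end{aligned}$$
The last step uses $b^{-2}\le d^{-1/2}\le r_a^{-1/2}$.

Put $\varphi(r)=1$ for $r\le2b$ and $\varphi(r)=r^{-1/2}$ otherwise. The main term of (5) is $\lesssim\eta^2\prod_a\varphi(r_a)$, and
$$\sum_{r\le d}\varphi(r)=O(b^2),\qquad\sum_{r\le d}\varphi(r)\min(1,b^2/r)=O(b).$$
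Now sum over $J$. Each pair $(r_a,r_{a+1})$ with $a<k$ odd contributes $O(b^3)$. If $k$ is odd, the last gap contributes $O(b)$. The total is $\lesssim b^{3k/2}$, which proves the claim.

To finish, write $8c/3=3/16+2\epsilon$ and put $\beta=d^{-3/16-\epsilon}$. A polynomial $F$ of degree at most $k$ in independent signs satisfies $\|F\|_{2p}^2\le(2p-1)^k\|F\|_2^2$ for $p\ge1$ [OD14, Theorem 9.21]. Applying this to each $\mathbb E_iv_J$ gives $\|N_k(i)\|_p\lesssim d^{3k/8}$ for fixed $p$.

Take $p=\lceil3/\epsilon\rceil$ and apply Markov's inequality. There are $O(d)$ starting points with $N_k(i)\ne0$ and at most $d$ values of $\theta$. So with probability $1-o(1)$ over $x$, we have $N_k(i)\le d^{3k/8+\epsilon}$ for all of them and all $k\le k_0$. For such $x$, Claim 2 applies.

The density of $C_{\ell,n,\beta}(x,\cdot)$ is at most $(d+1)^2f$. Its relative entropy with respect to the uniform measure is therefore at most $\ln(2(d+1)^4)$. We obtain $C_{\ell,n,\alpha}$ by keeping each output letter with probability $\alpha/\beta=d^{-\epsilon+o(1)}$ and resampling it otherwise. This multiplies relative entropy by at most $(\alpha/\beta)^2$, by the logarithmic Sobolev inequality for the cube [Gro75]. Pinsker's inequality now gives $\delta_x(c)\to0$.

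Letting $c$ decrease slowly to $9/128$ yields one sequence of strings that works for every $c>9/128$. By Theorem 4.1 it has cutoff at $9/128$. ∎

## 6 Worst, intermediate and typical strings

**Theorem 6.1.** *If $c>3/16$, then $\max_x\delta_x(c)\to0$. Every $c_0\in[9/128,3/16]$ is the cutoff constant of some sequence of strings. For $x$ drawn from $\pi$, $\delta_x(c)$ tends in probability to 1 if $c<3/32$ and to 0 if $c>3/32$.*

**Proof:** We take the three statements in turn. Below, $\gamma>0$ is a sufficiently small constant.

**Worst strings.** Given the matching, the output is a product measure with relative entropy at most $\alpha^2d$. This is $o(1)$ when $c>3/16$.

**Intermediate strings.** Take the sequence from Theorem 5.1 and overwrite the first $p=\lfloor d^{16c_0/3}\rfloor$ letters with $+1$.

Let $c>c_0$. Given the matching, the relative entropy between the outputs for the old and new strings is $O(\alpha^2p)=o(1)$. The old string has mixed, so the new one has too.

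Let $c<c_0$. By Lemma 3.2(1), with probability $1-o(1)$ the sum of the first $\lfloor p/2\rfloor$ output letters has conditional mean at least $\alpha\theta p/3\ge d^{2\gamma}\sqrt p$. Its conditional variance is at most $p$. Comparing it with $d^\gamma\sqrt p$ distinguishes the output from $\pi$.

**Typical strings.** Let $c>3/32$, $t=c\ln d$ and $z=e^{-16t/3}=o(d^{-1/2})$. The average over $x$ of the $\chi^2$-distance from $P_t(x,\cdot)$ to $\pi$ is $\operatorname{tr}P_{2t}-1$. Theorem 2.1 gives $\lambda^+_{k,m}\ge2d$ and $\lambda^-_{k,m}\ge8k/3+2m^2/(3d)$. Since $\sum_{k\ge1}\binom{k+m-1}mz^k=z(1-z)^{-m-1}$,
$$\operatorname{tr}P_{2t}-1\le2^de^{-4dt}+\sum_{m\ge0}z(1-z)^{-m-1}e^{-m^2/d}=o(1)+O(z\sqrt d)=o(1).$$

Now let $c<3/32$, and let $g_j$ be the sum of the $x_i$ with $|i-j|\le\Lambda\sqrt d$. Fix a matching that satisfies Lemma 3.2(1). Over the random letters of $x$, the sum $\sum_jg_jv_j$ has mean $n$ and variance $\lesssim d^{3/2}$. Also $\mathbb E\sum_jg_j^2\lesssim d^{3/2}$.

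So with probability $1-o(1)$ over $x$ and the matching, the statistic $\sum_jg_jy_j$ has conditional mean at least $\alpha n/2\ge d^{3/4+2\gamma}$ and conditional variance $\lesssim d^{3/2}$. For $y$ drawn from $\pi$, it has mean zero and the same variance bound. Comparing it with $d^{3/4+\gamma}$ shows that $\mathbb E_x\delta_x(c)\to1$. ∎

## A Proof of the estimates for the free channel

**Proof of Lemma 3.2:** The increments of $\psi$ are independent, have mean 1, and have exponential tails on the scale $1/\theta=O(\ln d)$. The indicators of advancing are independent Bernoulli($\theta$) variables. Part 1 follows from Bernstein's inequality and a union bound over intervals.

For part 2, suppose that the pointer advances from $i$ to $i+g$. Then $M$ changes by
$$\sum_{a=1}^g(\mathbf 1_{a=g}-\theta)\,x_{i+a}.$$
This is a sum of independent centered variables of variance $\theta(1-\theta)$, stopped at the first success of the underlying Bernoulli trials. By optional stopping, it has mean zero and variance $\theta(1-\theta)\,\mathbb Eg=1-\theta$. A step advances with probability $\theta$. Hence $M$ is a martingale whose increments have conditional variance exactly $\theta(1-\theta)$.

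The increments are at most $1+\theta g$ in absolute value, so they have uniformly exponential conditional tails. Bernstein's inequality for martingales gives the bound on $|\Delta M|$. Over $q$ consecutive intervals of length $b$, the variables $\min((\Delta M)^2/b,\Lambda^2)$ have conditional means at most $\theta(1-\theta)$. By Azuma's inequality, their sum exceeds $\theta(1-\theta)q+\Lambda^3\sqrt q$ with probability at most $e^{-\Lambda^2/2}$. When the bound on $|\Delta M|$ holds, the truncation has no effect.

For part 3, an increment of $\psi$ equals 0 with probability $1-\theta\ge\frac12$ and equals 1 with probability $\theta^2$. So its characteristic function has modulus at most $e^{-\kappa\theta^2\xi^2}$ on $[-\pi,\pi]$, for an absolute constant $\kappa>0$. The law $T_r$ is the convolution of $r-1$ such increments with a geometric law. Fourier inversion gives
$$T_r(g)\le\int_{-\pi}^{\pi}e^{-\kappa(r-1)\theta^2\xi^2}d\xi\lesssim r^{-1/2},$$
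$$|T_r(g+1)-T_r(g)|\le\int_{-\pi}^{\pi}|\xi|\,e^{-\kappa(r-1)\theta^2\xi^2}d\xi\lesssim r^{-1}.\qquad∎$$
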